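# Pitot-Aided Wind and Ground Velocity Estimation without GNSS in Unknown Nonuniform Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of wind and ground velocity from one Pitot tube and an IMU whose only errors are unknown constant biases. The wind is an unknown field of Hölder smoothness $k>2$. Under known signal bounds and explicit excitation conditions, a cascade of linear filters estimates air velocity, ground velocity, wind, tilt and both biases from any initial estimate. Its asymptotic error is $O(\bar\rho+\eta^{1-2/k})$, where $\eta$ is a small bound on the Pitot noise and $\bar\rho$ bounds the partial time derivative of the wind along the path. In steady wind without noise, maneuvers of shrinking duration give exact convergence. In the kinematic model, suitable maneuvers exist arbitrarily close to any smooth route with bounded signals on which the airspeed stays away from zero and the wind gradient is persistently exciting. This gradient condition is necessary for the robustness obtained. For flights that keep advancing in a fixed direction, the error order is optimal and exact recovery is impossible at $k=2$, even with a perfect IMU, known attitude and three probes.

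## I. INTRODUCTION

A UAV that loses GNSS needs its ground velocity in order to navigate. Its Pitot tube senses only motion relative to the air, and the difference between the two velocities is the wind. Wind estimators therefore usually take ground velocity from GNSS [1], [2]. In uniform wind some such reference is unavoidable, because adding the same vector to both the wind and the ground velocity changes no inertial or air data signal.

Pitot-aided observers for GNSS-denied flight have accordingly focused on attitude and air velocity. Local convergence was proved in [3] and, with a barometer, in [4]. Nyoba Tchonkeu, Berkane and Hamel [5] obtained almost global convergence by cascading a linear Riccati observer with an attitude filter. Their analysis treats the wind as constant and the IMU as unbiased, and they leave the joint estimation of wind and biases open. In other settings, spatial variation of a field has been used as a source of motion information. Magneto-inertial navigation obtains velocity from a magnetic gradient measured by a sensor array [6]. Closest in purpose to this paper, Song and Mohseni [7] reconstruct a trajectory and a steady flow map by post-processing inertial and relative flow measurements.

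The present paper shows that one Pitot tube and a biased IMU can suffice, without a map, an aerodynamic model or a return to previously visited places. Short accelerations reveal one row of the wind gradient. In steady wind, the rate at which the wind changes along the path is this gradient times the ground velocity, so the tube becomes a virtual ground velocity probe. Short rotations give a separate linear equation for the biases, from which gravity and the wind derivatives cancel.

Theorem 1 proves an error bound from arbitrary initial estimates, under known signal bounds and excitation conditions stronger than those of [5]. Theorem 2 constructs kinematic maneuvers meeting these conditions when the wind gradient is persistently exciting along a smooth route flown at nonvanishing airspeed. Theorem 3 shows that this gradient condition is necessary for the bound. For advancing flights, it also shows that the smoothness threshold and the error order are sharp.

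Several tools are borrowed. Extracting virtual outputs by signal injection is due to Combes et al. [8], and we implement it through the Chen–Fliess expansion [9]. The cascade viewpoint comes from [5], the filter is a forgetting-factor Riccati observer [10], and the lower bounds use the two-point method of optimal recovery [11].

## II. PRELIMINARY MATERIAL

We write $|\cdot|$ for Euclidean and induced operator norms, $e_1,e_2,e_3$ for the canonical basis, and $u^\times v=u\times v$. For matrices, $\langle M,S\rangle=\operatorname{tr}(M^\top S)$, with norm $\|\cdot\|_F$.

For real $k\ge2$, write $k=m+\nu$ with $m$ an integer and $0<\nu\le1$. Let $\|f\|_k$ be the largest of $\sup|D^if|$, $1\le i\le m$, and the $\nu$-Hölder seminorm of $D^mf$. Thus $\|f\|_2<\infty$ means that $Df$ is bounded and Lipschitz. For maps $\Psi$ of $\mathbb R^4$, there is $\varepsilon_k>0$ such that

$$\|\Psi-\mathrm{id}\|_k\le\varepsilon_k\quad\Longrightarrow\quad\|f\circ\Psi\|_k\le2\|f\|_k.\tag{1}$$

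Indeed, by the chain rule, every term of $D^i(f\circ\Psi)-(D^if)\circ\Psi$ contains a derivative of $\Psi-\mathrm{id}$. The product rule for Hölder seminorms then gives $\|f\circ\Psi\|_k\le(1+O(\varepsilon_k))\|f\|_k$.

A positive semidefinite matrix $\Sigma(t)$ is *persistently exciting* (PE) with constants $\delta,\mu>0$ if $\frac1\delta\int_t^{t+\delta}\Sigma\,ds\ge\mu I$ for all $t\ge0$. A pair $(A,C)$ with transition matrix $\Phi$ is *uniformly observable* (UO) with these constants if

$$\frac1\delta\int_t^{t+\delta}\Phi(s,t)^\top C(s)^\top C(s)\Phi(s,t)\,ds\ge\mu I\qquad\text{for all }t\ge0.$$

## III. PROBLEM DESCRIPTION

A *flight* is a solution on $\mathbb R$ of

$$\dot\xi=v,\qquad\dot v=Ra+ge_3,\qquad\dot R=R\omega^\times.\tag{2}$$

Here $\xi$ is position, $R\in\mathrm{SO}(3)$ is attitude, and the angular velocity $\omega$ and specific force $a$ are continuous. The wind is an unknown field $w(t,X)\in\mathbb R^3$. The body-frame ground velocity, wind, air velocity and tilt are

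$$V=R^\top v,\qquad W=R^\top w(t,\xi),\qquad V_a=V-W,\qquad z=R^\top e_3.$$

For $t\ge0$ the sensors provide

$$\omega_m=\omega+b,\qquad a_m=a+d,\qquad y=e_1^\top V_a+n,$$

where $b,d\in\mathbb R^3$ are unknown constants and $n$ is bounded measurable noise.

A *scenario* consists of a flight, a wind field, biases and noise. It has *size* $K\ge1$ if $|\omega|$, $|a|$, $|v|$, $|V_a|$, $|b|$, $|d|$ and $\|w\|_k$ are at most $K$. The bound $K$ is known but may be arbitrarily large. Along the flight, define

$$p=Re_1,\qquad G(t)=\partial_Xw(t,\xi(t)),\qquad\rho(t)=|\partial_tw(t,\xi(t))|.$$

The scenario is *steady* if $w$ does not depend on $t$. The wind experienced by the vehicle still varies in that case, since the vehicle moves through the field.

The objective is to estimate $V_a,V,W,z,b,d$ from $\omega_m,a_m,y$.

## IV. PROPOSED OBSERVER DESIGN

In this section $k>2$, so $m\ge2$. Choose times $0=t_0<t_1<\cdots\to\infty$ with $\tau_j=t_{j+1}-t_j\le1$. A regression on each window $[t_j,t_{j+1}]$ produces virtual measurements, which feed two Riccati filters. Put

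$$\eta_j=\sup_{[t_j,t_{j+1}]}|n|,\qquad\Delta_j=\tau_j^{k-2}+\eta_j\tau_j^{-2}.$$

### A. Virtual Measurements

With state $(t,\xi,v,R)$ and inputs $(u_0,\dots,u_6)=(1,\omega_m,a_m)$, system (2) has vector field $\sum u_iL_i$, where, for $i=1,2,3$,

$$L_0=(1,\ v,\ ge_3-Rd,\ -Rb^\times),\qquad L_i=(0,0,0,Re_i^\times),\qquad L_{3+i}=(0,0,Re_i,0).$$

For a word $\alpha=i_1\cdots i_l$ in the letters $0,\dots,6$, of length $|\alpha|=l\le m$, let $c_\alpha(t)$ be the Lie derivative $L_{i_1}\cdots L_{i_l}(e_1^\top V_a)$ evaluated along the flight. Define

$$\theta=(b_1,b_2,b_3,d_2,d_3),\qquad\Gamma(V_a)=\begin{bmatrix}0&-V_{a,2}&-V_{a,3}&0&0\\V_{a,2}&0&0&0&-1\\V_{a,3}&0&0&1&0\end{bmatrix}.$$

**Lemma 1.** *Along every flight,*

$$V_a=(c_\emptyset,\ c_3,\ -c_2),\tag{3}$$

$$q:=(c_{10}-c_{01},\ c_{20}-c_{02},\ c_{30}-c_{03})=\Gamma(V_a)\theta,\tag{4}$$

$$h:=e_1\times b-(c_{40},c_{50},c_{60})=R^\top G^\top p,\tag{5}$$

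$$y_v:=c_0-e_1^\top(b\times V_a)=-h^\top V+gz_1-d_1-p^\top\partial_tw.\tag{6}$$

*Proof.* Let $D=R^\top(ge_3-Gv-\partial_tw)$. For $i=1,2,3$, direct differentiation gives

$$L_0V_a=b\times V_a-d+D,\qquad L_iV_a=-e_i\times V_a,\qquad L_{3+i}V_a=e_i,$$

$$L_iD=-e_i\times D,\qquad L_{3+i}D=-R^\top GRe_i.$$

The first components of $L_iV_a$ and $L_0V_a$ give (3) and (6). The first component of $L_{3+i}L_0V_a=b\times e_i-R^\top GRe_i$ gives (5). Finally, by the Jacobi identity,

$$(L_iL_0-L_0L_i)V_a=(e_i\times b)\times V_a-e_i\times d,$$

in which $D$ has canceled. The first component is the $i$th entry of $b_1V_a-(b^\top V_a)e_1-d\times e_1=\Gamma(V_a)\theta$. ∎

Equation (4) is exactly linear in the biases, whatever their size. Equation (6) involves the ground velocity, in a direction supplied by (5).

### B. Air Velocity Estimation

On window $j$, generate the iterated integrals

$$J_\emptyset=1,\qquad\dot J_{\alpha i}=u_iJ_\alpha,\qquad J_{\alpha i}(t_j)=0,$$

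and form the regressor $\psi=(\tau_j^{-|\alpha|}J_\alpha)_{|\alpha|\le m}$. The first excitation condition involves only the IMU signals.

**(E1)** For every $j$, $\ \tau_j^{-1}\int_{t_j}^{t_{j+1}}\psi\psi^\top dt\ge\mu I$.

Define coefficients $\bar c_\alpha$ by least squares over the window, and propagate them to its end:

$$(\tau_j^{|\alpha|}\bar c_\alpha)_\alpha=\Big(\int\psi\psi^\top dt\Big)^{-1}\int\psi y\,dt,\qquad\hat c_\beta=\sum_{|\alpha|\le m-|\beta|}J_\alpha(t_{j+1})\,\bar c_{\alpha\beta}.\tag{7}$$

**Lemma 2.** *In a scenario of size $K$ satisfying (E1), for $|\beta|\le2$,*

$$|\bar c_\beta-c_\beta(t_j)|+|\hat c_\beta-c_\beta(t_{j+1})|=O(\Delta_j),$$

*with a constant depending only on $k,K,\mu$.*

*Proof.* Each $c_\alpha$ is a polynomial in $R,v,V_a,b,d$ and $D^iw(t,\xi)$, $1\le i\le m$. It is therefore uniformly bounded and uniformly $\nu$-Hölder in time. For $|\alpha|<m$ we have $\dot c_\alpha=\sum_iu_ic_{i\alpha}$. Integrating this identity repeatedly gives, on the window,

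$$c_\beta(t)=\sum_{|\alpha|\le m-|\beta|}J_\alpha(t)c_{\alpha\beta}(t_j)+O(\tau_j^{k-|\beta|}).\tag{8}$$

The remainder consists of $(m-|\beta|)$-fold integrals of bounded inputs against increments of size $O(\tau_j^\nu)$.

For $\beta=\emptyset$, (8) is a linear regression for $y$ with residual $O(\tau_j^k+\eta_j)$. Since $\psi$ is bounded, (E1) gives

$$|\bar c_\alpha-c_\alpha(t_j)|=O\big(\tau_j^{-|\alpha|}(\tau_j^k+\eta_j)\big),\qquad|\alpha|\le m.$$

Substitution in (8), with $J_\alpha=O(\tau_j^{|\alpha|})$, gives the same bound for $\hat c_\beta$. ∎

The air velocity estimate at $t_{j+1}$ is $\hat V_{a,j+1}=(\hat c_\emptyset,\hat c_3,-\hat c_2)$. We write $\bar V_{a,j}$ and $\bar q_j$ for the expressions in (3) and (4) formed from $\bar c$.

### C. Bias, Tilt and Ground Velocity Estimation

The state $x=(V,z,d_1)\in\mathbb R^7$ obeys

$$\dot x=Ax+(a_m-d_2e_2-d_3e_3,\ 0,\ 0),\qquad y_v=Cx-p^\top\partial_tw,\tag{9}$$

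with $\omega=\omega_m-b$ and

$$A=\begin{bmatrix}-\omega^\times&gI_3&-e_1\\0&-\omega^\times&0\\0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}-h^\top&ge_1^\top&-1\end{bmatrix}.$$

The remaining conditions concern the true flight. Section V shows how to meet them.

**(E2)** The matrix $\pi\pi^\top$, where $\pi=(1,V_{a,2},V_{a,3})$, is PE with constants $\delta,\mu$.

**(E3)** The pair $(A,C)$ is UO with constants $\delta,\mu$.

Both filters use the same recursion. For a model

$$x_{j+1}=F_jx_j+f_j+\tau_jr_j,\qquad y_j=C_jx_j+n_j$$

with unknown errors $r_j,n_j$, fix $\lambda>0$ and $\Pi_0=I$, and set

$$\begin{aligned}\Pi_j^+&=\Pi_j+\tau_jC_j^\top C_j,\\\hat x_{j+1}&=F_j\big[\hat x_j+\tau_j(\Pi_j^+)^{-1}C_j^\top(y_j-C_j\hat x_j)\big]+f_j,\\\Pi_{j+1}&=e^{-2\lambda\tau_j}F_j^{-\top}\Pi_j^+F_j^{-1}.\end{aligned}\tag{10}$$

**Lemma 3.** *Let $\Phi_{ij}=F_i^{-1}\cdots F_{j-1}^{-1}$. Suppose that $|C_j|\le K_1$, that $|\Phi_{ij}^{\pm1}|\le K_1(1+t_j-t_i)$, and that, for $t_j\ge T$,*

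$$\sum_{t_j-\delta\le t_i<t_j}\tau_i\Phi_{ij}^\top C_i^\top C_i\Phi_{ij}\ge\mu_1I,\qquad\mu_1>0.\tag{11}$$

*Then, for $t_j\ge T$,*

$$|\hat x_j-x_j|\le\kappa\Big(e^{-\lambda t_j}|\hat x_0-x_0|+\max_{i<j}e^{-\lambda(t_j-t_i)}(|n_i|+|r_i|)\Big),$$

*where $\kappa$ depends only on $K_1,\delta,\mu_1,\lambda$. For $t_j<T$ the same holds with a constant that also depends on $T$.*

*Proof.* The recursion gives

$$\Pi_j=e^{-2\lambda t_j}\Phi_{0j}^\top\Phi_{0j}+\sum_{i<j}\tau_ie^{-2\lambda(t_j-t_i)}\Phi_{ij}^\top C_i^\top C_i\Phi_{ij}.$$

Hence $\Pi_j$ is uniformly bounded above. It is at least $e^{-2\lambda\delta}\mu_1I$ for $t_j\ge T$, and its first term gives a positive lower bound for $t_j<T$. The vector $s_j=\Pi_j(\hat x_j-x_j)$ satisfies

$$s_{j+1}=e^{-2\lambda\tau_j}F_j^{-\top}(s_j+\tau_jC_j^\top n_j)-\tau_j\Pi_{j+1}r_j.$$

Solve this recursion and use the uniform boundedness of $\sum_{i<j}\tau_i(1+t_j-t_i)e^{-\lambda(t_j-t_i)}$. ∎

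At time $t_{j+1}$ the observer performs four operations.

1. Compute (7) and $\hat V_{a,j+1}$.
2. Update $\hat\theta_j$ by (10), with $F_j=I$, $f_j=0$, $C_j=\Gamma(\bar V_{a,j})$ and $y_j=\bar q_j$.
3. Let $\theta_j^*$ be the projection of $\hat\theta_j$ onto the ball of radius $2K$. Replace $\theta$ by $\theta_j^*$ in (9), and let $(F_j,f_j)$ be the exact discretization over the window. Form $C_j$ and $y_j$ from the definitions of $h$ and $y_v$, using $\bar c$, $\bar V_{a,j}$ and $\theta_j^*$. Update $\hat x_j=(\hat V_j,\hat z_j,\hat d_{1,j})$ by (10).
4. Set $\hat W_{j+1}=\hat V_{j+1}-\hat V_{a,j+1}$.

The observer is causal and has finitely many states. Let $\mathcal E_j$ be the sum of the norms of the errors in $V_a,V,W,z,b,d$ at $t_j$.

**Theorem 1.** *Fix $k>2$ and $K,\delta,\mu,\lambda$. There are $\Delta_*,\kappa>0$ with the following property. In every scenario of size $K$ satisfying (E1)–(E3) and $\sup_j\Delta_j\le\Delta_*$, and for all initial estimates,*

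$$\mathcal E_j\le\kappa_0e^{-\lambda t_j}+\kappa\max_{i<j}e^{-\lambda(t_j-t_i)}\big(\Delta_i+\rho(t_i)\big),\qquad j\ge1.\tag{12}$$

*The constant $\kappa_0$ depends only on the fixed parameters and a bound on the initial estimates. The errors in $V_a$ and $\theta$ satisfy (12) without the term $\rho$.*

*Proof.* Take $\Delta_*\le1$ and note that $\tau_j\le\tau_*:=\Delta_*^{1/(k-2)}$. Lemma 2 gives the claim for $V_a$.

For the first filter, Lemmas 1 and 2 give $r_j=0$ and $n_j=O(\Delta_j)$. For any $\theta$, the three entries of $\Gamma(V_a)\theta$ are the inner products of $\pi$ with

$$(0,-b_2,-b_3),\qquad(-d_3,b_1,0),\qquad(d_2,0,b_1).$$

Their squared norms sum to at least $|\theta|^2$, so (E2) makes $\Gamma^\top\Gamma$ PE with the same constants. Since $V_a$ is Lipschitz in time, for $t_j\ge\delta$ the sum in (11) differs from $\int_{t_j-\delta}^{t_j}\Gamma^\top\Gamma\,ds$ by $O(\Delta_*+\tau_*)$. For small $\Delta_*$, Lemma 3 yields

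$$|\hat\theta_j-\theta|\le\kappa_0e^{-\lambda t_j}+\kappa\max_{i<j}e^{-\lambda(t_j-t_i)}\Delta_i.\tag{13}$$

Here and below, the bounded errors before the time $T$ of Lemma 3 are absorbed into $\kappa_0$. Projection does not increase the error, so $\theta_j^*$ also satisfies (13).

For the second filter, the true state is bounded. Variation of constants and Lemmas 1 and 2 give

$$|r_j|+|C_j-C(t_j)|=O(\Delta_j+|\theta_j^*-\theta|),\qquad|n_j|=O(\Delta_j+|\theta_j^*-\theta|+\rho(t_j)).\tag{14}$$

The projection keeps $C_j$ uniformly bounded. For any angular velocity, the transition matrix of $A$ grows at most linearly in both time directions, because its diagonal blocks are rotations or $1$ and only $V$ is driven by the other states.

By (13), there is a time $T_1$, depending on the initial bound, after which $|\theta_j^*-\theta|=O(\Delta_*)$ with a constant independent of that bound. The map $s\mapsto C(s)\Phi(s,t_j)$ is uniformly Lipschitz on $[t_j-\delta,t_j]$. For $t_j\ge T_1+\delta$, the sum in (11) thus differs by $O(\Delta_*+\tau_*)$ from

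$$\int_{t_j-\delta}^{t_j}\Phi(s,t_j)^\top C^\top C\,\Phi(s,t_j)\,ds.$$

This integral is uniformly positive definite by (E3) and the bounds on $\Phi$. After decreasing $\Delta_*$, Lemma 3 applies with $\kappa$ independent of $T_1$. Insert (13) and (14) into its conclusion. The exponential weights multiply, which gives (12) for $x$. The bound for $W=V-V_a$ follows. ∎

Two cases follow directly, under the assumptions of the theorem. If the wind is steady, $n=0$ and $\tau_j\to0$, then $\mathcal E_j\to0$. If $|n|\le\eta$, $\rho\le\bar\rho$ and $\tau_j=\eta^{1/k}$, then

$$\limsup_j\mathcal E_j\le\kappa\,(\bar\rho+2\eta^{1-2/k}).\tag{15}$$

### D. Full Attitude Estimation

Suppose a magnetometer gives $\mathbf m_{\mathcal B}=R^\top\mathbf m_{\mathcal I}$, where $\mathbf m_{\mathcal I}$ is known and not vertical. Let $\mathcal T(z,\mathbf m)$ be the rotation whose first two columns are the normalizations of $z$ and $z\times\mathbf m$. The TRIAD estimate [12] is

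$$\hat R_j=\mathcal T(e_3,\mathbf m_{\mathcal I})\,\mathcal T(\hat z_j,\mathbf m_{\mathcal B}(t_j))^\top,$$

with $\hat R_j=I$ where this is undefined. The formula is exact at $\hat z_j=z(t_j)$, uniformly Lipschitz nearby and bounded elsewhere. Hence the attitude error is $O(\mathcal E_j)$, as are the errors of the inertial estimates $\hat R_j\hat V_j$ and $\hat R_j\hat W_j$.

## V. EXCITATION AND FUNDAMENTAL LIMITS

### A. Sufficiency of an Exciting Wind Gradient

Conditions (E1)–(E3) mix properties of the maneuver and of the atmosphere. We now separate them. A *route* is a flight $(\xi^\circ,R^\circ)$ whose velocity, inputs and input derivatives are bounded by $K$.

**Theorem 2.** *Let $k>2$ and $\|w\|_k,|b|,|d|\le K$. Suppose that, along a route, $1/K\le|V_a^\circ|\le K$ and $G^\top G$ is PE with constants $\delta_0,\mu_0$. For every $\varepsilon>0$ there are $K',\delta,\mu,\bar\tau>0$ such that every partition with $\tau_j\le\bar\tau$ admits a flight that*

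- *stays within $\varepsilon$ of the route in position, velocity and attitude;*
- *gives a scenario of size $K'$ satisfying (E1)–(E3).*

*The constants do not depend on the partition. The flight depends on the wind and biases only through $k,K,\delta_0,\mu_0$.*

*Proof.* *Step 1: separating gravity from velocity.* This step is in the spirit of [13, Lemma 2.7]. Let $\ell(s)=\ell_0+(s-t)\gamma$ and $\delta=N\delta_0$, with $N$ an integer. Split $[t,t+\delta]$ into $N$ equal intervals with left endpoints $s_i$. On the $i$th interval,

$$|\gamma-G\ell|^2\ge\tfrac12|G\ell(s_i)|^2-(1+K\delta_0)^2|\gamma|^2.$$

If $\bar\ell$ is the mean of the $\ell(s_i)$, the PE assumption gives

$$\frac1\delta\int_t^{t+\delta}|\gamma-G\ell|^2ds\ge\frac{\mu_0}2|\bar\ell|^2+\Big(\frac{\mu_0\delta_0^2(N^2-1)}{24}-(1+K\delta_0)^2\Big)|\gamma|^2.\tag{16}$$

Fix $N$ so that the last coefficient is positive. The right side is then positive definite in $(\ell_0,\gamma)$.

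*Step 2: an attitude sweep giving (E2) and (E3).* The constant $1$ and the nine entries of a rotation are orthogonal for Haar measure on $\mathrm{SO}(3)$. By analyticity, they are linearly independent on every neighborhood of $I$. Choose a smooth $1$-periodic loop $S$ within $\varepsilon/2$ of $I$ through ten affinely independent rotations. For some $\mu_2>0$,

$$\int_0^1(\langle M,S(s)\rangle+c)^2ds\ge\mu_2(\|M\|_F^2+c^2)$$

for all constant matrices $M$ and scalars $c$. If $M$ varies with time, freezing it on each period gives

$$\int_t^{t+\delta}(\langle M(s),S(\Lambda s)\rangle+c)^2ds\ge\mu_2\int_t^{t+\delta}(\|M\|_F^2+c^2)\,ds-O(1/\Lambda),\tag{17}$$

uniformly when $c,M,\dot M$ are bounded.

Consider the flight with position $\xi^\circ$ and attitude $R^1(t)=R^\circ(t)S(\Lambda t)$. For $\varpi\perp e_1$ we have $\varpi^\top V_a=\langle V_a^\circ\varpi^\top,S\rangle$ and $\|V_a^\circ\varpi^\top\|_F\ge|\varpi|/K$. Thus (17) gives (E2) for large $\Lambda$.

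For (E3), let $\tilde x=(\tilde V,\tilde z,\tilde d)$ solve $\dot{\tilde x}=A\tilde x$ with $|\tilde x(t)|=1$. Then $\gamma=gR^1\tilde z$ and $\tilde d$ are constant. With $\ell_0=R^1(t)\tilde V(t)$,

$$C\tilde x=p^\top Q-\tilde d,\qquad Q(s)=\gamma-G(s)\Big(\ell(s)-\tilde d\int_t^sp\Big).\tag{18}$$

Apply (17) with $M=R^{\circ\top}Qe_1^\top$ and $c=-\tilde d$. The bounds on $M$ and $\dot M$ do not depend on $\Lambda$. Since $|\gamma-G\ell|\le|Q|+K\delta|\tilde d|$, (16) bounds $\int(|Q|^2+\tilde d^2)$ below by a positive constant independent of $\Lambda$. Hence (E3) holds for large $\Lambda$, which we now fix.

*Step 3: an input giving (E1).* We need an elementary finite-order version of the universal inputs of [14]. Let $\mathcal A$ be the algebra of noncommutative polynomials in $\sigma_0,\dots,\sigma_6$, with words longer than $m$ set to zero. In normalized time, the regressor is the coefficient vector of the solution of

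$$\psi'=\psi\Big(\sigma_0+\sum_{i=1}^6u_i\sigma_i\Big),\qquad\psi(0)=1.$$

Call an input *rich* if the values of $\psi$ span $\mathcal A$. Equivalently, its Gramian is positive definite.

Richness is open in $L^1$. It is preserved by rescaling time and by adding a constant to the input, because both operations act on $\psi$ through linear automorphisms of $\mathcal A$. An input that is rich on a subinterval is rich, because restarting $\psi$ amounts to left multiplication by an invertible element.

The end values of piecewise constant inputs form a monoid. Its span is a subalgebra containing $\exp(s(\sigma_0+\sum u_i\sigma_i))$ for all $s\ge0$ and all constant $u$. Differentiation at $s=0$ shows that this subalgebra contains every letter, so it is $\mathcal A$. End values are invertible. Therefore, whenever the values of $\psi$ span a proper subspace, some continuation of the input leaves that subspace. Finitely many continuations produce a rich input.

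After rescaling and smoothing, we obtain a smooth rich input on $[1/3,2/3]$. Choose $\varphi,\zeta\in C_c^\infty((0,1);\mathbb R^3)$ such that $(\varphi',\zeta'')$ agrees with it there.

*Step 4: the flight.* On window $j$, with $s=(t-t_j)/\tau_j$, set

$$R(t)=R^1(t)\exp(\tau_j\varphi(s)^\times),\qquad\xi(t)=\xi^\circ(t)+\tau_j^2R^1(t_j)\zeta(s).$$

For $t<0$, keep the flight of Step 2. The resulting inputs are continuous and bounded independently of the partition. Moreover,

$$(\omega_m,a_m)=u^{(j)}+(\varphi'(s),\zeta''(s))+O(\tau_j),$$

where the constants $u^{(j)}$ lie in a fixed compact set. Step 3 and compactness give (E1) for small $\bar\tau$. Compared with Step 2, the signals $\xi,v,R,V_a,G$ change by $O(\bar\tau)$. The closeness claim, (E2) and, through (18), (E3) therefore hold for small $\bar\tau$. ∎

For example, the steady ABC flow

$$w=(\sin X_3+\cos X_2,\ \sin X_1+\cos X_3,\ \sin X_2+\cos X_1)$$

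meets the assumptions along the straight route $\xi^\circ=4te_1$, where $G^\top G$ is periodic with mean $I$. A wind that depends only on altitude does not meet them.

### B. Necessity and Optimality

The *boost* of a scenario by $U\in\mathbb R^3$ has position $\xi+Ut$ and wind $w(t,X-Ut)+U$. It has the same $R,\omega_m,a_m,V_a,G$, so it preserves the measurements and (E1)–(E3). By (1), it has size $2K$ when $|U|\le U_0:=\min(1,\varepsilon_k)$. The boost of a steady scenario has $\rho=|GU|$.

For $n=0$ and $\tau_j\to0$, split the maximum in (12) at $t_j-T$. This gives a function $\chi$, with $\chi(T)\to0$ as $T\to\infty$, such that

$$|\hat V_j-V(t_j)|\le\chi(T)+\kappa\sup_{[t_j-T,t_j]}\rho\qquad\text{whenever }t_j\ge T>0.\tag{19}$$

If Theorem 1 applies with size $2K$, then (19) holds uniformly over these boosts.

We say that a flight *advances* if $e^\top v\ge1/K$ at all times for some fixed unit vector $e$.

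**Theorem 3.** *Let $k\ge2$, and let $\mathcal S$ be a steady noise-free scenario of size $K$.*

*(a) If some estimator satisfies (19) for all boosts of $\mathcal S$ with $|U|\le U_0$, then $G^\top G$ is PE along the flight.*

*(b) Suppose the flight advances and $\|\xi\|_k<\infty$, which is automatic when $k=2$. Then another steady scenario of size $2K$ has the same $R,\omega,a,b,d,V_a$, while its inertial ground velocity and wind along the path differ by a nonzero constant vector.*

*(c) Suppose the flight advances and $k>2$. There are $\kappa_1,\bar\eta>0$, depending only on $k,K$, such that the following holds for $0<\eta\le\bar\eta$. Another steady scenario of size $2K$ has the same $R,\omega,a,b,d$ and satisfies, at all times,*

$$|V_a'-V_a|\le\eta,\qquad|V'-V|=\kappa_1\eta^{1-2/k},\qquad|W'-W|\ge\tfrac12\kappa_1\eta^{1-2/k},$$

*together with $|G'-G|=O(\eta^{1-2/k})$.*

*Proof.* (a) The estimator returns the same value for $\mathcal S$ and its boost. Applying (19) to both gives

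$$|U|\le2\chi(T)+\kappa\sup_{[t_j-T,t_j]}|GU|.$$

Fix $T$ with $\chi(T)\le U_0/4$ and take $|U|=U_0$. Every interval of length $T+1$ in $[0,\infty)$ contains some $[t_j-T,t_j]$. For each unit vector $e$, it therefore contains a point where $|Ge|\ge1/(2\kappa)$. Since $G$ is Lipschitz in time, $G^\top G$ is PE.

(b) Let $\vartheta$ be the inverse of $t\mapsto e^\top\xi(t)$, where $e$ is the direction of advance. Differentiating $\vartheta'=1/(e^\top v\circ\vartheta)$ shows that $\|\vartheta\|_k<\infty$. For $U\perp e$, define

$$\xi'(t)=\xi(t)+Ut,\qquad w'(X)=w\big(X-U\vartheta(e^\top X)\big)+U.\tag{20}$$

Here primes on $\xi$ and $w$ label the alternative scenario. The field $w'$ is steady. Since $\vartheta(e^\top\xi'(t))=t$, we have $w'(\xi'(t))=w(\xi(t))+U$, so the air velocity is unchanged. By (1), the new scenario has size $2K$ for small $U\ne0$.

(c) The first two derivatives of $\vartheta$ are bounded in terms of $K$. Convolve $\vartheta$ with an even, smooth, compactly supported kernel of unit mass and width $\tau=\eta^{1/k}$. The result satisfies $|\vartheta_\tau-\vartheta|=O(\tau^2)$, has bounded first derivative, and has $i$th derivative $O(\tau^{2-i})$ for $2\le i\le m+1$. Interpolation gives $\|\vartheta_\tau\|_k=O(\tau^{2-k})$.

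Use (20) with $\vartheta_\tau$ in place of $\vartheta$ and with $|U|=\kappa_1\tau^{k-2}$. For small $\kappa_1$, (1) gives $\|w'\|_k\le2K$, and

$$|w'(\xi'(t))-w(\xi(t))-U|\le K|U|\sup|\vartheta_\tau-\vartheta|=O(|U|\tau^2).$$

The last quantity is at most $\eta$ when $\kappa_1$ is small, and at most $|U|/2$ when $\bar\eta$ is small. This proves the three displayed relations. Differentiating $w'$ gives $G'-G=O(|U|)$. ∎

These obstructions remain if the estimator is given the attitude, the true inputs and all three components of $V_a$, measured to accuracy $\eta$ in part (c). Part (b) also explains why the maneuvers shrink in the exact convergence result: an advancing path as smooth as the admissible wind fields cannot determine the wind.

**Corollary 1.** *Let $k>2$. Let $\mathcal S$ be a steady, noise-free, advancing scenario of size $K$ that satisfies (E1)–(E3) with constants $\delta,\mu$ and $\tau_j=\eta^{1/k}$. Let $\mathcal F$ consist of the scenarios of size $2K$ with the same IMU signals, $|n|\le\eta$ and $\rho\le\bar\rho$, that satisfy (E1)–(E3) with constants $\delta,\mu/2$. For small $\eta$ and $\bar\rho$,*

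$$\inf_{\text{estimators}}\ \sup_{\mathcal F}\ \limsup_j|\hat V_j-V(t_j)|\ \asymp\ \bar\rho+\eta^{1-2/k},$$

*and the same holds for $W$. The thresholds and comparison constants depend only on $k,K,\delta,\mu$.*

*Proof.* The upper bound is (15). For the lower bound, give the scenario of Theorem 3(c) the noise $e_1^\top(V_a-V_a')$. It then has the same measurements as $\mathcal S$, and it belongs to $\mathcal F$ for small $\eta$ because $V_a'$ and $G'$ are uniformly close to $V_a$ and $G$. A boost with $|U|=\bar\rho/K$ also belongs to $\mathcal F$ and has the same measurements. In each pair of indistinguishable scenarios, one has asymptotic error at least half their separation. ∎

By Theorem 2, such scenarios exist for all small $\eta$, with $K,\delta,\mu$ independent of $\eta$.

## VI. CONCLUSION

Under known signal bounds and suitable maneuvers, one Pitot tube and a biased IMU determine ground velocity, wind, air velocity, tilt and both biases in an unknown steady wind of smoothness $k>2$ whose gradient is persistently exciting. The gradient condition is necessary for robustness to slight unsteadiness. For advancing flights, the threshold $k=2$ and the error order $\bar\rho+\eta^{1-2/k}$ cannot be improved.

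The results are theoretical and kinematic. The maneuvers use all six inputs, whose derivatives grow like $1/\tau_j$, and we do not claim that a given airframe can fly them. IMU noise is not modeled, the constants have not been evaluated, and no flight test is reported. The relevant flows are those nearly fixed to the terrain, since turbulence carried along by the mean wind generally does not have small $\rho$. Maneuver design under aerodynamic constraints and validation on flight data remain open.
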